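\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand\C{\mathbb C}
\newcommand\diag{\operatorname{diag}}
\newcommand\im{\operatorname{Im}}
\newcommand\Flat{\operatorname{Flat}}
\newcommand\pr{\boldsymbol{\pi}}
\newcommand\pI{\boldsymbol{\pi}_I}
\newcommand\s{\mathbf s}

\title{A short proof of generic identifiability for the\\
general Markov model with invariable sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Markov plus invariable sites (GM+I) model mixes sites that
evolve by a Markov process on a tree with sites that never change.
Allman and Rhodes proved that for binary trees with $n\ge4$ taxa, and
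$\kappa\ge2$ states, the distribution at the leaves generically
determines the tree and all numerical parameters, up to label swapping
at internal nodes. We give a short, self-contained proof by matrix rank
arguments. Deleting the constant rows of an edge flattening removes the
invariable sites, and the Markov matrices can then be read from the
rank-one elements in the span of the other rows. The proof uses no
formulas for the invariable site parameters, no identifiability theorem
for the general Markov model, and no machine computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sequence data can reveal an evolutionary tree, and the substitution
process along it, only if different choices of these lead to different
distributions of site patterns. For the general Markov (GM) model this
property, identifiability, holds under mild conditions on the
parameters. Steel \cite{S94} recovered the tree by means of the log-det
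distance, and Chang \cite{Chang} recovered the Markov matrices by an
eigenvector argument on triples of taxa.

When an unknown proportion of sites is invariable, as in the GM+I model,
these results no longer apply directly. Indeed, Baake \cite{Baake} found
GM+I parameters on two different trees that no comparison of two
sequences can tell apart. Generic identifiability of the tree was
obtained for $\kappa\ge3$ states in \cite{ARtree}. Allman and Rhodes
\cite[Theorem 13]{AR} then showed, for all $\kappa\ge2$ and binary trees
on $n\ge4$ taxa, that both the tree and the numerical parameters are
generically identifiable, up to a renaming of the states at internal
nodes.

Their proof first distinguishes quartet trees by phylogenetic invariants,
with the help of computer algebra when $\kappa=2$. It next expresses the
invariable site parameters as ratios of determinants, subtracts the
invariable class, and applies Chang's theorem to the GM distribution that
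remains. Later work on related models ends in the same way. Allman,
Holder and Rhodes \cite{AHR} rebuild a GM distribution from its
parsimony-informative patterns, on a known tree with at least seven taxa.
Rhodes and Sullivant \cite{RS} use Kruskal's theorem to separate the
components of a generic GM mixture on a sufficiently large tree. Both
then appeal to \cite{Chang}.

\smallskip

In this paper we prove the theorem of \cite{AR}, for all $\kappa\ge2$ and
$n\ge4$, without first separating the two classes. A site at which two
taxa disagree is not invariable. So if the distribution is arranged as a
matrix according to an internal edge, each row indexed by a non-constant
pattern comes from the Markov process alone. Generically these rows span
the same space as the $\kappa$ conditional distributions of the clade on
the other side of the edge, and those distributions are exactly the
normalized rank-one elements of that space. This one observation takes
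the place of both the determinantal formulas and Chang's theorem. The
distribution at invariable sites is found last, as what is left over.
The tree is identified by one further rank computation, which is the same
for every $\kappa$ and $n$.

Several ingredients are borrowed. The factorization of edge flattenings
is well known \cite{ARgm}, and the idea of using submatrices that avoid
the constant patterns is from \cite{AR}. Our argument for the tree
modifies that of \cite[Proposition 11]{AR} so that it covers $\kappa=2$,
and works with incompatible splits of the whole tree, as in
\cite[Lemma 4.1]{RS}. Looking for rank-one matrices in a linear span is a
known way to prove Jennrich's uniqueness theorem for tensor
decompositions \cite{Har}; see \cite{KZ} and \cite[Appendix B]{KO}. Our
contribution is to notice that this step needs only a span, which the
non-constant rows already supply, and that applying it at each node
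yields the theorem. All of these ingredients are proved below, in the
form in which we use them.

\section{The GM+I Model}\label{sec:model}

Fix $\kappa\ge2$ and $n\ge4$, and let $[\kappa]=\{1,\dots,\kappa\}$. A
\emph{binary $n$-taxon tree} $T$ has $n$ leaves labeled by the taxa and
$n-2$ internal nodes, each of valence 3. For each such tree fix an
internal node $r$ as the root, and direct the edges away from it. (A root
at a leaf is treated in Remark \ref{rem:root}.)

The numerical parameters $\s=(\delta,\pI,\pr,(M_w))$ are the proportion
$\delta$ of invariable sites, their state distribution $\pI$, the root
distribution $\pr$ of the other sites, and a $\kappa\times\kappa$ Markov
matrix $M_w$ on the edge entering each node $w\ne r$. The vectors $\pI$
and $\pr$, and the rows of each $M_w$, sum to 1. Allowing complex entries
subject only to these sums gives an affine space $\C^N$, where
$N=2\kappa-1+(2n-3)\kappa(\kappa-1)$. The stochastic parameter space
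$S\subset\C^N$ is the part where all entries lie in $[0,1]$.

A \emph{pattern} on a set of taxa assigns a state to each of them, and is
\emph{constant} if these states are all equal. The distribution of
patterns on all $n$ taxa is the array
\begin{equation}\label{eq:P}
P=\phi_T(\s)=(1-\delta)Q+\delta\diag(\pI),\qquad
Q(\gamma)=\sum_{(j_v)}\pr(j_r)\prod_{v\to w}M_w(j_v,j_w).
\end{equation}
The sum runs over the assignments of states to nodes that extend the
pattern $\gamma$. The array $\diag(\pI)$ has entry $\pI(i)$ at the
constant pattern $i\dots i$, and is zero at non-constant patterns.

\section{Model Identifiability}\label{sec:id}

A \emph{proper variety} in $\C^N$ is the common zero set of some
polynomials, not all zero. A finite union of proper varieties is again
one, and a property is \emph{generic} if it holds outside a proper
variety. We use the following notions from \cite{AR}.

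\begin{defn}\label{def:id}
The tree parameter is \emph{generically identifiable} if there are proper
varieties $X_T$ for which the sets $\phi_T(S\smallsetminus X_T)$ are
pairwise disjoint. The model is \emph{generically locally identifiable}
if, in addition, each $\phi_T$ is injective on some neighborhood of every
point of $S$ outside a proper variety.
\end{defn}

The \emph{phylogenetic variety} $V_T$ is the Zariski closure of
$\im(\phi_T)=\phi_T(\C^N)$. To pass from generic parameters to generic
points of $V_T$ we use a standard property of polynomial maps
(Chevalley's theorem, \cite[Theorem 3.16]{Harris}): if $Y\subset\C^N$ is
a proper variety, then $\phi_T(\C^N\smallsetminus Y)$ contains a dense
Zariski-open subset of $V_T$.

The map $\phi_T$ is not injective, since the states at an internal node
$v$ can be renamed. Given a permutation matrix $\Pi$, replace $M_w$ by
$\Pi M_w$ for each edge $v\to w$, and replace $M_v$ by $M_v\Pi^\top$ (or
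$\pr$ by $\pr\Pi^\top$, if $v=r$). This \emph{label swapping} only
reorders the sum in (\ref{eq:P}). A permutation may be chosen
independently at each internal node, so a group of order
$(\kappa!)^{n-2}$ acts on $\C^N$, preserving $S$ and $\phi_T$. We will
show that its orbits are the generic fibers.

\begin{rem}
The cardinality of the generic fiber is printed in the arXiv version of
\cite{AR} as $\kappa!(|V|-n)$, where $|V|-n=n-2$ is the number of
internal nodes. It is meant to count label swappings, and should read
$(\kappa!)^{|V|-n}$. We prove the theorem with this correction.
\end{rem}

\section{Generic Identifiability for the GM+I Model}\label{sec:main}

For a bipartition $A|B$ of the taxa, the \emph{flattening}
$\Flat_{A|B}(P)$ lists the entries of $P$ in a matrix, with rows indexed
by patterns on $A$ and columns by patterns on $B$. A row or column is
called \emph{constant} if its pattern is. For any matrix $F$ with rows
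indexed by patterns, $F^\circ$ denotes $F$ with its constant rows
deleted.

Since $n\ge4$, the root $r$ has an internal neighbor $u$. Removing the
edge $r\to u$ leaves two rooted trees, with roots $r$ and $u$, in which
every internal node has exactly two children. The words `child' and
`below' will refer to these two trees. Let $B_v$ be the set of taxa at or
below a node $v$, and $A_v$ its complement. For internal $v$ both sets
have at least two elements, and the $A_v|B_v$ are the splits induced by
the internal edges of $T$.

Let $L_v$ be the matrix whose $i$th row is the distribution of patterns
on $B_v$ under the Markov process, given state $i$ at $v$. That is, $L_v$
is the identity if $v$ is a leaf, and if $v$ has children $w,z$ then
\begin{equation}\label{eq:L}
\text{row $i$ of }L_v=
(\text{row $i$ of }M_wL_w)\otimes(\text{row $i$ of }M_zL_z).
\end{equation}
This defines $L_v$ for complex parameters too, and its rows always sum to
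1. Label swapping at $v$ permutes the rows of $L_v$, and does not change
the corresponding matrix at any other node.

Now let $v$ be internal, and group the terms of $Q$ in (\ref{eq:P}) by
the state at $v$. The factors from edges below $v$ sum to an entry of
$L_v$, and the other factors involve no node below $v$. Hence
\begin{equation}\label{eq:K}
(1-\delta)\Flat_{A_v|B_v}(Q)=K_vL_v
\end{equation}
for a matrix $K_v$ with $\kappa$ columns. For $v=u$ we have $A_u=B_r$,
and explicitly
\begin{equation}\label{eq:J}
K_u=L_r^\top J,\qquad\text{where}\quad J=(1-\delta)\diag(\pr)M_u
\end{equation}
is a $\kappa\times\kappa$ matrix. Write $F_v=\Flat_{A_v|B_v}(P)$.
Invariable sites contribute only to the constant rows of $F_v$, so
\begin{equation}\label{eq:key}
F_v^\circ=K_v^\circ L_v .
\end{equation}

To see how this will be used, take $\kappa=2$ and the 4-taxon tree
$ab|cd$, with $c,d$ the children of $u$. Then
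$$
F_u^\circ=\begin{pmatrix}
p_{1211}&p_{1212}&p_{1221}&p_{1222}\\
p_{2111}&p_{2112}&p_{2121}&p_{2122}
\end{pmatrix}.
$$
Written as $2\times2$ matrices, these two rows generically span the space
of all $M_c^\top\diag(\lambda_1,\lambda_2)M_d$. Just two matrices in this
space have rank one and entries summing to 1. Their row sums and column
sums are the rows of $M_c$ and $M_d$.

\medskip

We treat the tree first, starting from a standard fact about splits
\cite{Bun}.

\begin{lem}\label{lem:split}
If $T\ne T'$ are binary trees on the same taxa, there are splits $A|B$ of
$T'$ and $C|D$ of $T$ such that $A\cap C$, $A\cap D$, $B\cap C$ and
$B\cap D$ are all non-empty.
\end{lem}

\begin{proof}
Fix a taxon $a$, and call the side of a split not containing $a$ a
cluster. Each tree has $2n-3$ clusters and is determined by them, through
their inclusions. So some cluster $A$ of $T'$ is not a cluster of $T$.
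The smallest cluster of $T$ containing $A$ is a disjoint union of two
clusters of $T$. Both meet $A$, by minimality, and at least one of them,
$C$, is not contained in $A$. Let $B$ and $D$ be the complements of $A$
and $C$. The first three intersections are then non-empty, and
$a\in B\cap D$.
\end{proof}

In the next two proofs, a \emph{shift} on an edge is the Markov matrix
that sends each state $i$ to $i+1$ modulo $\kappa$.

\begin{prop}\label{prop:tree}
If $T\ne T'$ are binary $n$-taxon trees, then
$\phi_T(\s)\notin\im(\phi_{T'})$ for generic $\s$.
\end{prop}

\begin{proof}
Take $A|B$ and $C|D$ as in Lemma \ref{lem:split}; both come from internal
edges. Form $G(P)$ from $\Flat_{A|B}(P)$ by deleting all constant rows
except $1\dots1$, and all constant columns except $2\dots2$. No entry of
$G(P)$ belongs to a constant pattern on the $n$ taxa. Thus (\ref{eq:K}),
applied to $T'$, shows that $G(P)$ has rank at most $\kappa$ for all
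$P\in\im(\phi_{T'})$. This bound is a polynomial condition, so it
suffices to find one $\s$ for which $G(\phi_T(\s))$ violates it.

On $T$, let $\delta=0$ and let $\pr$ be uniform. Give the edge inducing
$C|D$ the matrix with all entries $1/\kappa$. Put shifts on the pendant
edges of the taxa in $B$, and the identity on all other edges. The
patterns that occur are then
$$
i\text{ on }A\cap C,\qquad j\text{ on }A\cap D,\qquad
i+1\text{ on }B\cap C,\qquad j+1\text{ on }B\cap D,
$$
for $i,j\in[\kappa]$. They lie in distinct rows and distinct columns of
the flattening. Those with $i\ne j$ or $i=j=1$ remain in $G$, which
therefore has rank $\kappa^2-\kappa+1>\kappa$.
\end{proof}

For the numerical parameters we can state the generic conditions
explicitly. Call $\s$ \emph{regular} if $\delta\ne0$, every $M_w$ is
invertible, and $F_v^\circ$ has rank $\kappa$ for every internal node
$v$.

\begin{prop}\label{prop:regular}
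Generic parameters are regular.
\end{prop}

\begin{proof}
The first two conditions are clearly generic. By (\ref{eq:key}) the rank
of $F_v^\circ$ never exceeds $\kappa$, so it suffices to attain $\kappa$
for each $v$ separately. Let $\delta=0$ and let $\pr$ be uniform. Put a
shift on the pendant edge of one taxon $a\in A_v$, and the identity on
all other edges. The $\kappa$ patterns that occur have $i+1$ at $a$ and
$i$ elsewhere. They lie in distinct rows and distinct columns of $F_v$,
and these rows are non-constant because $|A_v|\ge2$.
\end{proof}

\begin{prop}[Recovery of numerical parameters]\label{prop:num}
If $\s$ is regular, and $\s'\in\C^N$ satisfies
$\phi_T(\s')=\phi_T(\s)$, then $\s'$ is obtained from $\s$ by label
swapping.
\end{prop}

\begin{proof}
Mark quantities computed from $\s'$ with a prime. For each internal $v$,
the matrix $F_v^\circ=K_v^\circ L_v=(K'_v)^\circ L'_v$ has rank $\kappa$.
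So the $\kappa$ rows of $L_v$ and the $\kappa$ rows of $L_v'$ are two
bases of its row space.

We claim these bases differ only in order. Let $w,z$ be the children of
$v$, and regard a vector indexed by patterns on $B_v$ as a matrix, with
rows indexed by patterns on $B_w$ and columns by patterns on $B_z$. By
(\ref{eq:L}), the combination of the rows of $L_v$ with coefficients
$\lambda_1,\dots,\lambda_\kappa$ is
$$
(M_wL_w)^\top\diag(\lambda_1,\dots,\lambda_\kappa)\,(M_zL_z).
$$
Since $M_wL_w$ and $M_zL_z$ have independent rows, the rank of this
matrix is the number of non-zero $\lambda_i$. Each row of $L'_v$ is such
a combination, and has rank at most one by (\ref{eq:L}) for $\s'$. It is
therefore a multiple of a row of $L_v$, and equals that row because both
sum to 1. This proves the claim. After label swapping in $\s'$, we may
assume $L_v'=L_v$ for all $v$.

Summing (\ref{eq:L}) over the patterns on $B_z$ now gives
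$M'_wL_w=M_wL_w$, and so $M_w'=M_w$. This applies to every edge except
$r\to u$. For that edge, (\ref{eq:J}) and (\ref{eq:key}) give
$$
F_u^\circ=(L_r^\top)^\circ\,J\,L_u=(L_r^\top)^\circ\,J'\,L_u .
$$
The product has rank $\kappa$, so each factor does. Hence the outer
factors cancel, $J'=J$, and $J$ is invertible. The entries of $J$ sum to
$1-\delta$, and its $i$th row sums to $(1-\delta)\pr(i)$. These numbers
are non-zero, by (\ref{eq:J}) and the invertibility of $J$. We conclude
in turn that $\delta'=\delta$, $\pr'=\pr$ and $M_u'=M_u$. Finally
$Q'=Q$, so (\ref{eq:P}) and $\delta\ne0$ give $\pI'=\pI$.
\end{proof}

The theorem of Allman and Rhodes follows.

\begin{thm}\label{thm:main}
Let $\kappa\ge2$ and $n\ge4$. For each binary $n$-taxon tree $T$ there is
a proper variety $Y_T\subset\C^N$ with the following property: if
$\s\notin Y_T$ and $\phi_{T'}(\s')=\phi_T(\s)$, for any binary $n$-taxon
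tree $T'$ and any $\s'\in\C^N$, then $T'=T$ and $\s'$ is obtained from
$\s$ by label swapping.

Consequently, the $\kappa$-state GM+I model on binary $n$-taxon trees is
generically locally identifiable, and the fiber of $\phi_T$ over a
generic point of $V_T$ is a single label swapping orbit, of cardinality
$(\kappa!)^{n-2}$.
\end{thm}

\begin{proof}
Let $Y_T$ be the union of the exceptional variety of Proposition
\ref{prop:regular} with those of Proposition \ref{prop:tree} for the
finitely many $T'\ne T$. The first statement follows from Propositions
\ref{prop:tree} and \ref{prop:num}. In particular the tree is generically
identifiable, with $X_T=Y_T$.

For $\s\notin Y_T$ each $L_v$ has distinct rows, so the
$(\kappa!)^{n-2}$ label swappings of $\s$ are distinct. They form the
whole fiber over $\phi_T(\s)$, and such points $\phi_T(\s)$ include a
dense Zariski-open subset of $V_T$. Lastly, a small enough neighborhood
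of $\s$ misses $Y_T$ and is disjoint from its images under the
non-trivial label swappings, so $\phi_T$ is injective on it.
\end{proof}

\begin{rem}\label{rem:root}
The root was an arbitrary internal node. It may also be moved to a leaf
$a$ adjacent to $r$, by the usual change of variables
$\diag(\widetilde{\pr})\widetilde M=(\diag(\pr)M_a)^\top$. This
identifies the dense open parts of the two parameter spaces on which the
state distributions at $a$ and $r$ have no zero entry. It preserves $P$
and respects label swapping, so in particular $V_T$ is unchanged. The
omitted parameters have dimension less than $N$, while $\dim V_T=N$
because generic fibers are finite. Their images therefore lie in a proper
subvariety of $V_T$. After adding the preimage of this subvariety to
$Y_T$, the theorem holds for a leaf root as well.
\end{rem}

\section{Recovering Invariable Site Parameters}\label{sec:inv}

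Although the proof did not need the rational formulas of
\cite[Proposition 12]{AR}, they are easily read from (\ref{eq:K}).
Suppose $W$ is an invertible $\kappa\times\kappa$ submatrix of $F_v$
using only non-constant rows and columns. Let $x_i$ be the part of row
$i\dots i$ in the columns of $W$, and $y_i$ the part of column $i\dots i$
in the rows of $W$. The matrix $K_vL_v$ has rank at most $\kappa$ and
shares $W$, $x_i$ and $y_i$ with $F_v$. Its entry at the constant pattern
$i\dots i$ must then be $x_iW^{-1}y_i$, so
$$
\delta\,\pI(i)=P(i\dots i)-x_iW^{-1}y_i .
$$
For four taxa, this Schur complement is the ratio of determinants found
in \cite{AR}. It remains the more direct route when only $\delta$ and
$\pI$ are wanted.

Both this formula and Proposition \ref{prop:num} depend on a rank
condition that can fail on submodels. For example, if $\kappa=2$ and
$M_a=M_b$ on the tree $ab|cd$, as may happen under a molecular clock,
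then the two rows of $F_u^\circ$ are equal. Theorem \ref{thm:main}, like
the original, concerns generic parameters of the full model and makes no
claim about such points.

\end{document}
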